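# Infomax without greed: maximal information on the highest mean reward gives optimal regret in Bernoulli bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Infomax principle holds that good decisions can come from maximizing information. In the multi-armed bandit problem, it has been studied through greedy rules, which maximize the information expected from the next play. Here, we ask what happens to a player who ignores rewards and plans all $n$ plays so as to learn as much as possible about the highest mean reward. We consider a fixed number of Bernoulli arms, independent uniform priors and a known horizon. We prove that every exact maximizer of this information attains the Lai–Robbins bound, for every vector of success probabilities in the open unit cube. We also relate information to reward for arbitrary strategies. If a strategy gathers $\varepsilon$ nats less than the maximum, its Bayes regret $R$ satisfies $R=O(n\varepsilon+\ln^{7/2}n)$ and $\varepsilon=O(\sqrt{R/n}\,\ln n)$. In this setting, maximizing information is therefore enough for optimal regret, and no greedy choice is needed.

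## 1. Introduction

Information and payoff are measured in different units, and there is no general reason for a player who seeks one to obtain the other. Kelly's horse race [1] is the classical case where the two are tied. The Infomax principle [2] proposes information as an objective in its own right, and infotaxis [3] showed that it can guide a search whose real cost is time.

Reddy, Celani and Vergassola [4] put the principle to the test in the multi-armed bandit problem. Their strategy Info-p plays the arm that most reduces, in expectation, the entropy of the highest mean reward. They gave asymptotic arguments and numerical evidence that it saturates the regret bound of Lai and Robbins [5]. Barbier-Chebbah, Vestergaard, Masson and Boursier [6] proved asymptotic optimality for an analytical approximation of this rule with Gaussian rewards, and the approach was carried to other games in [7]. The same one-step criterion is known in Bayesian optimization as max-value entropy search [8].

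All these rules look one play ahead. The principle itself asks for the information of the whole experiment to be maximal, which is the standard objective of sequential Bayesian design [9, 10]. Is the success reported in [4] due to information, or to the greedy way of collecting it? Would a player who really learns the most also earn well?

The answer is not evident. A planner is paid only at the end, so it may postpone exploration or reorder its plays. Its objective is an average over the prior, dominated in its fine structure by near ties, whereas the Lai–Robbins bound concerns each bandit separately. Exact planning can indeed behave poorly on individual bandits: Komiyama [11] showed that the Bayes-optimal algorithm for identifying the best arm can have polynomially large simple regret, where uniform sampling has exponentially small simple regret.

Here, we show that for Bernoulli arms with uniform priors, every exact maximizer attains the Lai–Robbins bound. We also show that the information a strategy forgoes and the reward it forgoes bound each other. Earlier inequalities between the two [12, 13] involve information on the identity of the best arm, and the upper bounds on regret in [12] apply to particular algorithms. Ours hold for all strategies. To our knowledge, neither result was known, even for two arms. We first fix the setting and then present the results, with technical proofs in the appendices.

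## 2. Bandits and information in brief

There are $K\ge2$ arms, with probabilities of success $p=(p_1,\dots,p_K)$ and $p^*=\max_jp_j$. The player makes $n$ plays, knows $n$, and may randomize. We write $\overline n_i$ for the expected number of plays of arm $i$ under $p$. If the regret grows more slowly than every power of $n$ on every bandit, then [5]

$$\liminf_{n\to\infty}\frac{\overline n_i}{\ln n}\ge\frac1{D(p_i,p^*)}\qquad(p_i<p^*),\tag{1}$$

where $D(a,b)=a\ln\frac ab+(1-a)\ln\frac{1-a}{1-b}$.

The player treats the probabilities of success as independent uniform variables $\pi_1,\dots,\pi_K$. Their maximum is $\pi_{\max}$, the arm attaining it is $b_{\max}$, and $\Delta$ is the gap between the two largest. We draw the successive outcomes of each arm in advance, so that different procedures can be run on the same table of outcomes.

A *state* $s$ lists the plays $n_j$ and wins $w_j$ of each arm. We put $|s|=\sum_j n_j$ and $\hat\pi_j=w_j/n_j$. In state $s$, the $\pi_j$ are independent with laws $\mathrm{Beta}(w_j+1,n_j-w_j+1)$. We write $\mathbb P_s,\mathbb E_s$ for the posterior law of $\pi$ and of the unseen outcomes, and $\emptyset$ for the initial state. We also put

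$$q_j(s)=\mathbb P_s(b_{\max}=j),\qquad T_j(x)=\mathbb P_s(\pi_j>x).$$

The identity $T_j(x)=\Pr[\mathrm{Bin}(n_j+1,x)\le w_j]$ and the Chernoff bound give

$$T_j(x)\le e^{-n_jD(\hat\pi_j,x)}\quad(x\ge\hat\pi_j),\qquad \mathbb P_s(|\pi_j-\hat\pi_j|\ge x)\le2e^{-2n_jx^2}\quad(x>0).\tag{2}$$

The identity also gives $T_j(x)\ge(1-x)\Pr[\mathrm{Bin}(n_j,x)\le w_j]$. A binomial median is at most the ceiling of the mean. With the method of types [14], this yields

$$T_j(x)\ge\frac{1-x}2\quad\text{if }w_j\ge n_jx,\qquad T_j(x)\ge\frac{1-x}{n_j+1}e^{-n_jD(\hat\pi_j,x)}\quad\text{otherwise}.\tag{3}$$

Let $H(s)$ be the differential entropy of $\pi_{\max}$ in state $s$. The mutual information between $\pi_{\max}$ and the record of a strategy is $I_n=H(\emptyset)-\mathbb E H(\text{final state})$. The smallest expected entropy reachable from $s$ in $r$ plays obeys

$$W(s,0)=H(s),\qquad W(s,r)=\min_i\mathbb E_sW(s^i,r-1),$$

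where $s^i$ is the random state after one play of arm $i$. The *loss* of that play is

$$A_i(s,r)=\mathbb E_sW(s^i,r-1)-W(s,r)\ge0.$$

Two elementary facts will be used repeatedly. First, suppose that a procedure makes a possibly random number $m\le r$ of plays, choosing arm $i_t$ in state $s_t$. Telescoping gives

$$\mathbb E_sW(s_m,r-m)=W(s,r)+\mathbb E_s\sum_{t<m}A_{i_t}(s_t,r-t).\tag{4}$$

Second, if $s'$ is reached from $s$ by any adaptive procedure, then

$$\mathbb E_sW(s',r)\le W(s,r).\tag{5}$$

Indeed, the player can ignore the extra data when choosing arms, and conditioning on them reduces the final entropy on average.

Throughout, $C$ denotes constants depending only on $K$, and $n$ is large. All pairs $(s,r)$ that occur satisfy $|s|+r\le Kn$.

## 3. Results

### Maximizers of information

Call a strategy *information-optimal* if it maximizes $I_n$. By (4), such a strategy plays only arms with $A_i(s,n-|s|)=0$. This holds under the prior, and hence under each $p$, because every finite sequence of outcomes has positive prior probability.

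**Theorem 1.** *Fix $K\ge2$ and the uniform prior. For each $n$, choose any information-optimal strategy with horizon $n$. Then, for every $p\in(0,1)^K$ and every arm with $p_i<p^*$,*

$$\lim_{n\to\infty}\frac{\overline n_i}{\ln n}=\frac1{D(p_i,p^*)}.$$

Ties among the $p_j$ are allowed, and so is any way of choosing among plays of zero loss.

For an arbitrary strategy, define the *shortfall* $\varepsilon=\max I_n-I_n$ and the Bayes regret $R=\mathbb E\sum_{t<n}(\pi_{\max}-\pi_{i_t})$. Both are averages over the uniform prior.

**Theorem 2.** *For each $K\ge2$ there is a constant $C$ such that, for all $n\ge2$ and every strategy,*

$$R\le C\big(n\varepsilon+\ln^{7/2}n\big),\qquad\varepsilon\le C\sqrt{R/n}\,\ln n.\tag{6}$$

Thus a vanishing shortfall forces a vanishing regret per play. Moreover, $\varepsilon$ decays at least as fast as some power of $n$ if and only if $R/n$ does. Nothing similar holds for information on $b_{\max}$: playing the arms in turn drives the entropy of $b_{\max}$ to zero and has linear regret.

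### The price of a play

The recursion for $W$ cannot be solved in closed form. We use instead the fact that one play is worth about $1/n$ nats, whatever the state.

**Lemma 1.** *Put $\lambda=[72K^6(Kn+3)]^{-1}$ and $\Lambda=Cn^{-1}\ln^{3/2}n$, for a suitable $C$. Then*

$$W(s,r-1)-W(s,r)\ge\lambda\quad(r\ge1),\qquad W(s,r-1)-W(s,r)\le\Lambda\quad(r\ge n/4).$$

For the upper bound, a player who is one play short forges a single outcome at a random time. This is an adaptive version of the sample amplification of Axelrod, Garg, Sharan and Valiant [15]. The lower bound implies that it is costly to play an arm that is almost surely not the best.

**Lemma 2.** *For $r\ge1$, $\;A_i(s,r)\ge\lambda-C\ln n\,\big(q_i(s)+n^{-3}\big)$.*

Both lemmas are proved in Appendix A. There we also show that $\pi_J=\max_{j\in J}\pi_j$ has nearly the same entropy as $\pi_{\max}$ when the set $J$ probably contains the best arm. Writing $h_s$ for differential entropy in state $s$,

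$$|H(s)-h_s(\pi_J)|\le C\ln n\,\big(\mathbb P_s(b_{\max}\notin J)+n^{-3}\big).\tag{7}$$

### Information as a proxy for reward

Let $N_\eta$ count the remaining plays of arms with $\pi_{\max}-\pi_j\ge\eta$, and put $\eta_0=12\sqrt{K\ln n/n}$. The following estimate is proved in Appendix B.

**Lemma 3.** *Let $|s|\le n/2$ and $\eta_0\le\eta\le1$. If a strategy for the remaining $r=n-|s|$ plays has expected final entropy $W(s,r)+\varepsilon$, then*

$$\mathbb E_sN_\eta\le C\Big(n\varepsilon+\ln^{5/2}n\;\mathbb E_s\max(\eta,\Delta)^{-2}\Big).$$

*Proof of Theorem 2.* The first play alone has Bayes regret $K/(K+1)-1/2\ge1/6$. Small values of $n$ can therefore be absorbed into $C$.

Under the prior, $\Delta$ has density $K(1-x)^{K-1}\le K$, so $\mathbb E\max(\eta,\Delta)^{-2}\le2K/\eta$. We have $R=\int_0^1\mathbb EN_\eta\,d\eta$. By Lemma 3, the range $\eta\ge\eta_0$ contributes at most $C(n\varepsilon+\ln^{7/2}n)$. For $0<\eta<\eta_0$ we use $N_\eta\le N_{\eta_0}+n\mathbf 1\{\Delta<\eta_0\}$. This range contributes at most $C(n\varepsilon+\ln^{5/2}n)+Kn\eta_0^2$. The first inequality follows.

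For the second, let $s$ be the final state and $j$ a most played arm, so $n_j\ge n/K$. Let $\omega$ be the state in which every arm has been played $n$ times. It contains the data of every strategy, so $\varepsilon\le\mathbb E[H(s)-H(\omega)]$.

Consider an arm with $k$ earlier plays and posterior mean $\mu$. One more play gives information on $\pi_j$ equal to

$$\mathbb E\,D(\pi_j,\mu)\le\frac{\operatorname{Var}\pi_j}{\mu(1-\mu)}=\frac1{k+3}.\tag{8}$$

We apply (7) with $J=\{j\}$ at $s$ and at $\omega$, and then sum (8) over $n_j\le k<n$:

$$H(s)-\mathbb E_sH(\omega)\le\frac{K(n-n_j)}n+C\ln n\,\big(\mathbb P_s(b_{\max}\ne j)+n^{-3}\big).$$

Let $N$ count the plays of arms other than $b_{\max}$. Then $n-n_j\le N$, and $j\ne b_{\max}$ implies $N\ge n/K$. Hence $\varepsilon\le C\ln n\,(\mathbb EN/n+n^{-3})$. Finally, $N\le N_x+n\mathbf 1\{\Delta<x\}$ gives $\mathbb EN\le R/x+Knx$ for every $x>0$. We take $x=\sqrt{R/(Kn)}$ and use $R\ge1/6$. ∎

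The factor $n$ in (6) cannot be replaced by $o(n)$. Playing the arms in turn has $R\ge n/6$, while summing (8) over all arms gives $\varepsilon\le K\ln K$.

### Plays that a maximizer avoids

Theorem 2 is an average over the prior and does not control a given bandit. For that purpose, we identify states in which an arm has strictly positive loss. Fix $0<y<z<1$ and $0<\alpha<1$, and put

$$L=\lceil\ln^2n\rceil,\qquad\delta=n^{-1+\alpha/2}.$$

Call a state *certified* if some arm has $n_j\ge L$ and $T_j(z)\ge\delta$.

**Proposition 4.** *Let $n$ be large, depending only on $K,y,z,\alpha$. Suppose that $|s|<n$ and $T_i(y)\le n^{-1-\alpha}$.*

*(a) If $s$ is certified, then $A_i(s,n-|s|)\ge\lambda/2$.*

*(b) If $|s|\le n/4$ and $\mathbb P_s(\pi_{\max}>z)\ge n^{-1+\alpha}$, then $A_i(s,n-|s|)>0$.*

Part (b) is the heart of the matter, because arm $i$ may well be the current leader. A chance of only $n^{-1+\alpha}$ that another arm is clearly better makes the planner look elsewhere *now*. The proof, in Appendix C, is an interchange argument in the tradition of index theorems [16]. We show that the planner would later make, with overwhelming probability, all the plays of a short run of Bayes-UCB [17]. Making them first costs almost nothing, and occasionally reveals that playing $i$ is a waste.

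### Optimality of the maximizers

*Proof of Theorem 1.* Let arm 1 be optimal. Choose $y<z<p^*$ and $\kappa>0$ such that $p^*-\kappa>z$ and $p_j+\kappa<y$ for every suboptimal $j$.

The difference $D(a,p^*)-D(a,z)$ decreases in $a$. Therefore

$$D(a,p^*)\ge c\,D(a,z)\quad(0\le a\le z),\qquad c=1+\frac{D(z,p^*)}{D(0,z)}>1.$$

This ratio of divergences also governs the regret tails studied in [18]. Take $\alpha>0$ small enough that $c(1-\alpha)>1$.

Write $\hat\pi_{j,k}$ and $T_{j,k}$ for the sample mean and posterior tail after the first $k$ outcomes of arm $j$. Let $\mathcal E$ be the event that

- $|\hat\pi_{j,k}-p_j|\le\kappa$ for all $j$ and all $L\le k\le n$, and
- $T_{1,k}(z)\ge n^{-1+\alpha}$ for all $k<L$.

Under $p$, the first condition fails with probability $o(1/n)$ by Hoeffding's inequality. By (3), a failure of the second at $k$ requires $k\ge1$, $\hat\pi_{1,k}<z$ and

$$kD(\hat\pi_{1,k},p^*)\ge c\Big[(1-\alpha)\ln n-\ln\frac L{1-z}\Big].$$

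By the Chernoff bound, these failures have total probability at most $L\,(L/(1-z))^c\,n^{-c(1-\alpha)}=o(1/n)$.

Suppose that $\mathcal E$ holds. By (3), an optimal arm with at least $L$ plays has $T_j(z)\ge(1-z)/2$. Thus $\mathbb P_s(\pi_{\max}>z)\ge T_1(z)\ge n^{-1+\alpha}$ at all times. By (2), a suboptimal arm with at least $L$ plays has $T_j(y)\le n^{-1-\alpha}$.

Proposition 4(b) now shows that no suboptimal arm receives more than $L$ plays while $|s|\le n/4$. Consequently, once $|s|>n/4$, some optimal arm has at least $L$ plays and the state is certified. One part of Proposition 4 therefore applies at every time. Arm $i$ is played only at counts $k$ with $T_{i,k}(y)>n^{-1-\alpha}$.

If $\hat\pi_{i,k}\le p_i+\kappa$, then (2) shows that such a count satisfies $k<(1+\alpha)\ln n/D(p_i+\kappa,y)$. Hence

$$\overline n_i\le1+\frac{(1+\alpha)\ln n}{D(p_i+\kappa,y)}+\sum_{k\ge1}e^{-2k\kappa^2}+o(1).$$

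Divide by $\ln n$ and let $n\to\infty$. Then let $\alpha,\kappa\to0$, and finally $y,z\uparrow p^*$. This gives $\limsup\overline n_i/\ln n\le1/D(p_i,p^*)$.

The lower bound (1) remains valid for strategies that depend on the horizon. Replace $p_i$ by $p_i'\in(p^*,1)$, and let $\overline n_i'$ be the new expected count. The change-of-measure inequality of [19] states that

$$\overline n_i\,D(p_i,p_i')\ge D(\overline n_i/n,\overline n_i'/n).$$

By the upper bound, $\overline n_i$ and $n-\overline n_i'$ are $O(\ln n)$. The right side is thus at least $(1-o(1))\ln n$. Let $p_i'\downarrow p^*$. ∎

## 4. Conclusion

For Bernoulli arms with uniform priors, the balance between exploration and exploitation observed in [4] is already contained in the objective. A player who cares only about the information on $\pi_{\max}$ at the end of the game plays each inferior arm at exactly the Lai–Robbins rate. The reason is that a wasted play costs about $1/n$ nats, while a missed better arm costs a number of nats that is negligible on the scale of powers of $n$. These costs have essentially the same ratio as the corresponding losses of reward.

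Several questions remain. Our bound on the Bayes regret of the maximizers is $O(\ln^{7/2}n)$, whereas the known lower bounds have order $\ln^2n$ [17, 20]. We have not optimized the dependence on $K$, and we have not treated other priors or reward distributions. Nor do we determine how much information Info-p itself forgoes.

## Appendix A. The price of a play

**Proof of (7).** The posterior density of $\pi_j$ is at most $n_j+1$. The densities of $\pi_{\max}$ and $\pi_J$ are thus at most $K(n+1)$. Their $L^1$ distance is at most $2\mathbb P_s(b_{\max}\notin J)$. For $a,b\in[0,K(n+1)]$,

$$|a\ln a-b\ln b|\le C\ln n\,(|a-b|+n^{-3}).$$

To see this, bound the derivative above $n^{-3}$ and the function below $n^{-3}$. Integrating over $[0,1]$ gives (7). ∎

**Lower bound in Lemma 1.** The player can make $r-1$ optimal plays and then one more. It suffices to show that in every state some play gives at least $\lambda$ nats on $\pi_{\max}$.

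Choose $i$ with $q_i\ge1/K$. Let $\mu$, $\sigma$ and $F$ be the mean, standard deviation and distribution function of $\pi_i$, so $\sigma^2=\mu(1-\mu)/(n_i+3)$. The Beta density is log-concave, and a log-concave density of variance $\sigma^2$ is at most $1/\sigma$ [21, Lemma 5.5].

For $v\in[0,1]$, the function $g(x)=\max(F(x),v)$ is therefore nondecreasing and $1/\sigma$-Lipschitz. With $\pi_i'$ an independent copy of $\pi_i$,

$$\operatorname{Cov}(\pi_i,g(\pi_i))=\tfrac12\mathbb E\big[(\pi_i-\pi_i')(g(\pi_i)-g(\pi_i'))\big]\ge\sigma\operatorname{Var}g(\pi_i).$$

Since $F(\pi_i)$ is uniform, this variance equals $(1-v)^3/3-(1-v)^4/4\ge(1-v)^3/12$.

Take $v=F(\max_{j\ne i}\pi_j)$, which is independent of $\pi_i$ and satisfies $\mathbb E(1-v)=q_i$. Then $g(\pi_i)=F(\pi_{\max})$. If $X$ is the next outcome of arm $i$, Jensen's inequality gives

$$c_0:=\operatorname{Cov}(X,F(\pi_{\max}))=\operatorname{Cov}(\pi_i,F(\pi_{\max}))\ge\sigma q_i^3/12.$$

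Conditioning on $X=1$ or $X=0$ shifts the mean of $F(\pi_{\max})\in[0,1]$ by $c_0/\mu$ or $-c_0/(1-\mu)$. By Pinsker's inequality, the information in $X$ on $\pi_{\max}$ is at least

$$\frac{2c_0^2}{\mu}+\frac{2c_0^2}{1-\mu}\ge\frac{q_i^6}{72(n_i+3)}\ge\lambda.\qquad∎$$

**Upper bound in Lemma 1.** Fix a deterministic optimal strategy for $(s,r)$. Given its record, let $\rho$ be the posterior density of $\pi_{\max}$, and define the score

$$\ell=-\ln\big[(1-1/n)\rho(\pi_{\max})+1/n\big].$$

Then $|\ell|\le C\ln n$ and $\mathbb E_s\ell\le W(s,r)+2/n$.

Call a play a *repeat* if its arm has been played before. Every record contains at least $r-K$ repeats. Draw $k$ uniformly from $\{1,\dots,r-K\}$ and run the strategy, with one change. At the $k$th repeat, do not play the requested arm $i$, and enter in the record a Bernoulli variable whose mean is the current $\hat\pi_i$. Continue and compute $\rho$ as if the record were genuine.

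This procedure makes $r-1$ real plays. By Gibbs' inequality, its expected score is at least its expected final entropy, and hence at least $W(s,r-1)$.

Given $k$, the joint law of $\pi$ and the record has density

$$\Gamma_k=\frac{\hat\pi_i^{X}(1-\hat\pi_i)^{1-X}}{\pi_i^{X}(1-\pi_i)^{1-X}}$$

relative to the genuine law, where $X$ is the entry at the $k$th repeat. Under the genuine law, the $\Gamma_k-1$ are martingale differences given $\pi$. Conditionally on the record before that repeat, the mean of $(\Gamma_k-1)^2$ is

$$\mathbb E\Big[\frac{\hat\pi_i^2}{\pi_i}+\frac{(1-\hat\pi_i)^2}{1-\pi_i}\Big]-1=\frac{w_i(n_i+1)}{n_i^2}+\frac{(n_i-w_i)(n_i+1)}{n_i^2}-1=\frac1{n_i}.$$

A term with zero numerator is zero, so this includes $w_i=0$ and $w_i=n_i$. Along any record, these quantities sum to at most $K(1+\ln Kn)$. By orthogonality, the average $\overline\Gamma$ of the $\Gamma_k$ satisfies

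$$\mathbb E_s(\overline\Gamma-1)^2\le\frac{K(1+\ln Kn)}{(r-K)^2}\le\frac{C\ln n}{n^2}.$$

Consequently,

$$W(s,r-1)\le\mathbb E_s[\overline\Gamma\ell]\le W(s,r)+2/n+Cn^{-1}\ln^{3/2}n.\qquad∎$$

**Proof of Lemma 2.** Define $W'$ like $W$, with $\max_{j\ne i}\pi_j$ in place of $\pi_{\max}$. By induction on $r$, $W'$ does not depend on the data of arm $i$.

Let $e(s)=C\ln n\,(q_i(s)+n^{-3})$ be the bound in (7). It is a martingale under every strategy, so $|W(s,r)-W'(s,r)|\le e(s)$ for all $r$. Therefore

$$\mathbb E_sW(s^i,r-1)\ge W'(s,r-1)-e(s)\ge W(s,r-1)-2e(s)\ge W(s,r)+\lambda-2e(s).\qquad∎$$

## Appendix B. Counting the inferior plays

**Proof of Lemma 3.** We precede the strategy by a *survey*, which plays all arms in rounds. After round $k$, put $\beta_k=\sqrt{2\ln n/k}$. Let $G_k$ be the set of arms whose mean in the survey is more than $2\beta_k$ below the largest such mean. Stop as soon as $|G_k|=K-1$ or $4\beta_k<\eta$. Let $G$ be the final set, $s'$ the final state and $m$ the number of plays. We always have $m\le33K\ln n/\eta^2\le n/4$.

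By Hoeffding's inequality, with probability at least $1-2Kn^{-3}$, all survey means in all rounds are within $\beta_k$ of the corresponding $\pi_j$. On this event:

- $b_{\max}\notin G$;
- $G$ contains every arm with $\pi_{\max}-\pi_j\ge\eta$;
- $m\le33K\ln n\,\max(\eta,\Delta)^{-2}$.

By (4) and Lemma 1,

$$W(s,r)\le\mathbb E_sW(s',r-m)\le\mathbb E_sW(s',r)+\Lambda\,\mathbb E_sm.$$

After the survey, run the given strategy for $r$ fresh plays, ignoring the survey when choosing arms. Let $s_t$ be the state formed by all the data after $t$ of these plays. Since conditioning reduces entropy, $\mathbb E_sH(s_r)\le W(s,r)+\varepsilon$. Applying (4) from $s'$, we obtain

$$\mathbb E_s\sum_{t<r}A_{i_t}(s_t,r-t)\le\varepsilon+\Lambda\,\mathbb E_sm.$$

Keep the terms with $i_t\in G$ and apply Lemma 2. For each $t$,

$$\mathbb E_s\big[\mathbf 1\{i_t\in G\}\,q_{i_t}(s_t)\big]\le\mathbb P_s(b_{\max}\in G)\le2Kn^{-3}.$$

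It follows that

$$\lambda\,\mathbb E_s\#\{t:i_t\in G\}\le\varepsilon+\Lambda\,\mathbb E_sm+Cn^{-2}\ln n.$$

The survey does not change the joint law of $\pi$ and the strategy's plays, so $\mathbb E_sN_\eta\le\mathbb E_s\#\{t:i_t\in G\}+2Kn^{-2}$. The claim follows from $1/\lambda\le Cn$, $\Lambda/\lambda\le C\ln^{3/2}n$ and the bound on $m$. ∎

## Appendix C. The interchange argument

**Proof of Proposition 4(a).** Let arm $j$ certify $s$. It differs from $i$, since $T_i(z)<\delta$. By (2),

$$\mathbb P_s\big(|\pi_j-\hat\pi_j|\ge(z-y)/2\big)\le n^{-3}.$$

As $T_j(z)\ge\delta>n^{-3}$, we must have $\hat\pi_j>(y+z)/2$. Hence $\mathbb P_s(\pi_j\le y)\le n^{-3}$ and $q_i(s)\le n^{-1-\alpha}+n^{-3}$. Lemma 2 gives the claim. ∎

### A maximizer completes its exploration early

Put $\gamma=\alpha/40$, $\xi=n^{-\gamma}$ and $\eta=\xi^2$.

**Lemma 5.** *Run a deterministic optimal strategy from a state $s$ with $|s|\le n/4$ and $n-|s|$ plays remaining. With $\mathbb P_s$-probability at least $1-n^{-2}$, within $\lfloor n/8\rfloor$ plays it visits a state in which*

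$$T_j(\pi_{\max}+\eta)<\delta/2\quad\text{for every arm with }n_j<L.$$

Here $T_j$ is the tail function of the visited state, evaluated at the random point $\pi_{\max}+\eta$.

*Proof.* Let $L'=\lceil n^{5\gamma}\rceil\ge L$. Call an arm *long* if $n_j\ge L'$, and *short* otherwise. Let $a$ be the largest sample mean of a long arm. Call a state *open* if it has no long arm, or if some short arm has $T_j(a+\eta/2)\ge\delta/2$.

Consider $m=8KL'$ successive blocks of $B=\lceil n^{5\gamma}/\delta\rceil$ plays. Their total length is $O(n^{1-\alpha/4})$, which is less than $\lfloor n/8\rfloor$.

We claim that a block starting in an open state $s'$ contains a play of a short arm with probability at least $1/2$. This is clear if there is no long arm. Otherwise, let $j$ be a short arm that makes $s'$ open. Let $\mathcal F$ be the event that the block uses only arms that are long in $s'$, and suppose that $\mathbb P_{s'}(\mathcal F)>1/2$.

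By (2), all long arms have $\pi_l\le a+\eta/4$ except with probability $2Ke^{-n^\gamma/8}\le1/4$. This event and $\mathcal F$ depend only on the long arms, so they are jointly independent of $\pi_j$. With probability at least $\delta/8$, both occur and $\pi_j>a+\eta/2$. Every play of the block then counts toward $N_{\eta/4}$, so

$$\mathbb E_{s'}N_{\eta/4}\ge B\delta/8\ge n^{5\gamma}/8.$$

The continuation from $s'$ is optimal and $|s'|\le n/2$. Lemma 3 therefore bounds the same expectation by $Cn^{4\gamma}\ln^{5/2}n$. This contradiction proves the claim.

There can be at most $KL'=m/8$ plays of short arms. By the claim, the probability that all $m$ blocks start in open states is at most

$$\Pr[\mathrm{Bin}(m,1/2)\le m/8]\le e^{-m/4}.$$

Consider the first block that starts in a state that is not open. By (2), $a\le\pi_{\max}+\eta/2$ there, except with conditional probability $2e^{-n^\gamma/2}$. Outside this exception, every short arm has $T_j(\pi_{\max}+\eta)\le T_j(a+\eta/2)<\delta/2$. ∎

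### Tails of arms with few plays

For an arm with $n_j<L$ and $f=n_j-w_j$ failures, a change of variables gives

$$T_j(u)\propto(1-u)^{f+1}\Phi(u),\qquad\Phi(u)=\int_0^1t^f\big(1-(1-u)t\big)^{w_j}dt.$$

The function $\Phi$ is nondecreasing, and $\Phi(1-1/L)\ge\Phi(1)/e$. Since $L\xi\to0$, we obtain

$$T_j(u+\eta)\ge(1-\xi)^L\,T_j(u)\ge T_j(u)/2\qquad(0\le u\le1-\xi),\tag{9}$$

$$T_j(1-2\xi)\le2eL\xi\,T_j(1-1/L)\le2eL\xi\,T_j(z).\tag{10}$$

### Proof of Proposition 4(b)

By part (a), we may assume that $s$ is not certified. Put $r=n-|s|$ and $Q=\mathbb P_s(\pi_{\max}>z)\ge n^{-1+\alpha}$. Suppose for contradiction that $A_i(s,r)=0$. There is then a deterministic optimal strategy $\mathcal S$ from $s$ whose first play is $i$.

*The pilot.* Define the index $u_j$ of an arm by $T_j(u_j)=\delta$. Starting from $s$, the pilot plays an arm of largest index, as long as that index is at least $z$ and the state is not certified.

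It plays only arms with $n_j<L$, so it stops after at most $KL$ plays, in a state $s_{\rm p}$. It never plays $i$, because $u_i<y$. If $s_{\rm p}$ is not certified, then all indices are below $z$, and the posterior probability of $\pi_{\max}>z$ is at most $K\delta$. Hence $s_{\rm p}$ is certified with probability at least $Q-K\delta\ge Q/2$. By part (a),

$$\mathbb E_sA_i(s_{\rm p},n-|s_{\rm p}|)\ge\lambda Q/4.\tag{11}$$

*The interchange.* On the same table of outcomes, run $\mathcal S$ from $s$ for $k=\lfloor n/8\rfloor$ plays, reaching $s_{\rm o}$. Let $s_\cup$ be the state containing the outcomes seen by either procedure. Put $d=|s_\cup|-|s_{\rm o}|\le KL$.

A player can reach $s_\cup$ in either order. The player runs one procedure and then replays the other, making a real play only when an unseen outcome is requested.

With $\mathcal S$ first, its optimality, (5) and Lemma 1 give

$$W(s,r)=\mathbb E_sW(s_{\rm o},r-k)\ge\mathbb E_sW(s_\cup,r-k)\ge\mathbb E_sW(s_\cup,r-k-d)-\Lambda\,\mathbb E_sd.$$

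With the pilot first, the next real play after the pilot is $i$. Thus (4) and (11) give

$$\mathbb E_sW(s_\cup,r-k-d)\ge W(s,r)+\lambda Q/4.$$

Combining the two orders,

$$\lambda Q/4\le\Lambda KL\,\mathbb P_s(d>0).\tag{12}$$

*The pilot's plays are rarely wasted.* Suppose that $d>0$ and that the event of Lemma 5 occurs. Some arm $j$ then has fewer plays in $s_{\rm o}$ than in $s_{\rm p}$. Consider its count in the state supplied by Lemma 5. The pilot played $j$ from exactly that count, and so with exactly the same posterior for $\pi_j$. At that step of the pilot, $u_j$ was the largest index and

$$T_j(\pi_{\max}+\eta)<\delta/2.$$

There are two cases.

1. If $u_j\le1-\xi$, then (9) gives $T_j(u_j+\eta)\ge\delta/2$, so $\pi_{\max}>u_j$. At any step of the pilot, $\pi_{\max}$ exceeds the largest index with conditional probability at most $K\delta$. Over all steps, this case has probability at most $K^2L\delta$.

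2. If $u_j>1-\xi$, then $\pi_{\max}>1-\xi-\eta\ge1-2\xi$. In the initial state $s$, an arm with at least $L$ plays has $T_l(1-2\xi)\le T_l(z)<\delta$, since $s$ is not certified. Every other arm has $T_l(1-2\xi)\le2eL\xi Q$ by (10). This case has probability at most $K\delta+2eKL\xi Q$.

Since $\delta\le Qn^{-\alpha/2}$, we conclude that

$$\mathbb P_s(d>0)\le n^{-2}+K^2L\delta+K\delta+2eKL\xi Q\le CLQ\,n^{-\gamma}.$$

Inequality (12) now reads $1\le CL^2n^{-\gamma}\ln^{3/2}n$, which is false for large $n$. ∎
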